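\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{A Sharp Threshold for Identity Disclosure from Independently Masked Records under Arbitrary Intruder Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nayak et al.\ (2016) and Ghatak and Roy (2018) bounded the probability of identifying a unit in post-randomized data when the intruder guesses at random among the matching rows. We allow any strategy and any accompanying variables, assuming that the masked records are independent given what the intruder knows. Suppose that no record, seen alone, can be attributed to any unit with probability above $1/k$. A unit may then still be identified from the whole file with probability close to one. We show that withholding each record independently with a small probability $\delta$ repairs this, and we find the worst-case risk asymptotically as $k\to\infty$. For $\delta=\gamma\log k/k$ it is $(1+o(1))k^{-\gamma}$ if $\gamma<1$, and of order $1/k$ if $\gamma>1$. It is $(1+o(1))/k$ if $\log k/k\ll\delta\le1/2$. An agency that knows the intruder's model can also ensure the bound $(1+\eps)/k$ for every unit conditionally on the entire released file, deleting each record with probability $O(\eps^{-2}\log k/k)$. For fixed $\eps\le1$ this rate is optimal up to the logarithm. None of the bounds depends on the number of units or categories.
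\end{abstract}

\section{Introduction}

A file without names can still reveal who is in it. An intruder who knows the postal code of a neighbour looks for that code, and if it is rare he has found the neighbour's row. The post-randomization method (PRAM) of Gouweleeuw et al.\ \cite{GKW} therefore replaces category $c_i$ of such a key variable by $c_j$ with probability $p_{ij}$, independently for each unit. If $T_i$ is the original frequency of $c_i$, the method is called invariant when $\sum_iT_ip_{ij}=T_j$ for all $j$.

Nayak et al.\ \cite{NZY} considered an intruder whose target $B$ has category $c_1$, and who picks at random one of the $S_1$ released rows showing $c_1$. Writing CM for a correct match, they required
\begin{equation}\label{old}
P[\mathrm{CM}\mid S_1=a,\ \mathbf T=\mathbf t]\le\xi\qquad\text{for all }a,\mathbf t,
\end{equation}
and achieved this with an invariant PRAM for $\xi>1/3$. Ghatak and Roy \cite{GR} reached any $\xi>0$ when enough suitable categories are available. They named the assumed behaviour of the intruder as the main weakness of the method, since a real file contains other variables that can guide his choice. What one would like in place of \eqref{old} is
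\begin{equation}\label{new}
P[\mathrm{CM}\mid\text{the entire released file}]\le\xi\qquad\text{for every target and every strategy.}
\end{equation}

Risks of this type were studied in \cite{FMS,Rei}, and \eqref{new} is essentially the $Pk$-anonymity of Ikarashi et al.\ \cite{IKCT}. They are hard to control, because evidence about one row changes the plausible owners of all other rows. The usual simplification is to condition on much less, such as a single record \cite{GKW} or the pattern of matches \cite{SS}. Carey et al.\ \cite{Car} showed that seeing all records can raise the average success rate, from $3/4$ to $7/8$ in their example, and bounded this average through the number of distinct released values. Su et al.\ \cite{SCW} found the exact risk when the other records are identically distributed. They extended it to locally private masking through a component common to the units' distributions, following the clone method of \cite{FMT}. That sampling strengthens the protection of a crowd is due to Li et al.\ \cite{LQS} and Gehrke et al.\ \cite{GHLP}, where the crowd consists of units treated identically, or almost identically, to the target. Here the crowd may change with the released value, as the plausible seeds do in \cite{BSG}, and no other unit need resemble the target.

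We assume independent masked records and obtain three results.
\begin{enumerate}
\item Suppose the target has a crowd of size $k$, in the sense of condition $(C_k)$ below, and each record is withheld independently with probability $\delta$. We give a formula for the worst-case risk over all such models and all strategies. It is correct within a factor $1+2/((1-\delta)(k-1))$, and it shows a sharp threshold at $\delta=\log k/k$ (Theorem \ref{T1} and Corollary \ref{C1}).
\item Suppose all one-record posterior probabilities are at most $\xi$, and $\xi\ll\delta\le1/2$. Then, for each unit separately, the posterior given the whole file is close to the one-record posterior (Theorem \ref{T2}).
\item The same one-record condition, which is linear in the masking probabilities, is necessary for \eqref{new}. If the agency knows the intruder's model, it is also sufficient, up to a factor $1+\eps$ and the deletion of each record with probability $O(\eps^{-2}\xi\log(1/\xi))$ (Theorem \ref{T3}).
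\end{enumerate}

\section{Our Approach}\label{approach}

We begin with what goes wrong. Let $s,L$ be positive integers, and call the following model $\mathcal E(s,L)$. There are $L$ categories $c_1,\dots,c_L$ with $s$ units each, and these units keep their categories. Each of them has a binary variable $Y$, which equals $1$ with probability $1/L$, independently. One more unit $B$ has $Y=1$, and its released category is uniform on $c_1,\dots,c_L$.

A record $(c_j,1)$, seen alone, is equally likely to come from $B$ or from any of $s$ other units. In the whole file, however, exactly one category has $s+1$ rows. With probability $(1-1/L)^s$ only one of them has $Y=1$, and that row belongs to $B$. For large $L$ the target is identified almost surely, by an intruder who needs only the frequency table and the value of $Y$ for $B$.

The example can be made invariant. Give $B$ an original category $c_0$ of its own, and move every other unit to $c_0$ with probability $1/(sL)$. Then \eqref{old} holds with $\xi=1/s$ for all targets, since $B$ never keeps its category and the other units come in symmetric groups of $s$. The attack succeeds with probability at least $(1-1/L)^{s+1}$.

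The attack works because every unit that could have produced the record of $B$ is accounted for by another row. We therefore withhold a few records at random. If one of those units is missing, the record of $B$ can be handed over to it, and the result is an ordinary file without $B$. Lemma \ref{L1} computes the exact effect of this exchange. It involves only the units that could have produced one record, so we never have to evaluate the sum over all matchings that defines the posterior.

The size of the threshold can be read off from the example. The record of $B$ competes with about $k$ other records, and it stands out if none of its $k-1$ possible substitutes is missing. This has probability about $e^{-\delta k}$, which falls below $1/k$ when $\delta$ passes $\log k/k$. Theorem \ref{T1} shows that no other model is appreciably worse.

\section{Model, Assumptions and Results}

There are $n$ units. The record $Z_l$ of unit $l$ contains all its variables after masking, and may be discrete or continuous. We assume throughout that, given the intruder's background knowledge, $Z_1,\dots,Z_n$ are independent, with densities $f_1,\dots,f_n$ with respect to a $\sigma$-finite measure $\nu$. The intruder knows these densities and the release procedure. For example, he may know the matrix $(p_{ij})$, the true category $x_l$ of every unit, and a regression density $g_l$ for its remaining variables. Then $f_l(c_j,y)=p_{x_lj}\,g_l(y)$.

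Put $\Lambda=\sum_lf_l$ and $r_l=f_l/\Lambda$, with $0/0=0$. Thus $r_l(z)$ is the probability that a randomly chosen record with value $z$ belongs to $l$, when nothing else is seen. We use two conditions, in which $k\ge2$ is an integer:
\begin{align*}
(A_\xi)&\qquad r_l(z)\le\xi\quad\text{for all }l\text{ and almost all }z;\\
(C_k)&\qquad \sum_{l\ne B}\min\{f_l(z),f_B(z)\}\ge(k-1)f_B(z)\quad\text{for almost all }z.
\end{align*}
For an invariant PRAM without other variables, $(A_\xi)$ reads $p_{ij}\le\xi T_j$. Condition $(C_k)$ concerns only the target $B$, and it follows from $(A_{1/k})$. Indeed, if $f^*=\max_lf_l\le\Lambda/k$, then $\min\{f_l,f_B\}\ge f_lf_B/f^*$, and summing over all $l$ gives at least $kf_B$.

By \emph{withholding at rate $\delta$} we mean that each unit is put in a secret set $N$ with probability $\delta$, independently of everything else. The file $F$ is the multiset of the records of the units outside $N$, published in random order. This step needs no knowledge of the $f_l$. After an invariant PRAM, the released frequencies divided by $1-\delta$ are still unbiased.

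Let $z_j$ be the value in row $j$, and put
\[
\pi_l(j)=P[\text{row }j\text{ belongs to }l\mid\text{the published file}].
\]
The best strategy against $B$ succeeds with probability $\rho_B=E\max_j\pi_B(j)$, an empty maximum being $0$. Conditionally on $B$ being in the file, it succeeds with probability $\rho_B/(1-\delta)$. Let $R(k,\delta)$ be the supremum of $\rho_B$ over all $n$ and all models satisfying $(C_k)$. Define
\[
\lambda_m=(1-\delta)(k-1)\,P[\Bin(k-2,\delta)\le m-1],\qquad
W(k,\delta)=(1-\delta)^k+\delta\sum_{m=1}^\infty\frac{1-e^{-\lambda_m}}{m(m+1)}.
\]
All proofs are given in the Appendix.

\begin{thm}\label{T1}
For every integer $k\ge2$ and every $0<\delta<1$,
\[
W(k,\delta)\le R(k,\delta)\le\Big(1+\frac{2}{(1-\delta)(k-1)}\Big)W(k,\delta).
\]
The lower bound comes from $\mathcal E(k-1,L)$ as $L\to\infty$.
\end{thm}

\begin{cor}\label{C1}
Let $k\to\infty$ and $\delta=\gamma\log k/k$ with $\gamma>0$ fixed. Then
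\[
R(k,\delta)\sim
\begin{cases}
k^{-\gamma}&\text{if }\gamma<1,\\
\big(1-\frac1{2e}\big)\frac{\log k}{k}&\text{if }\gamma=1,\\
\frac1{x_\gamma k}&\text{if }\gamma>1,
\end{cases}
\]
where $x_\gamma\in(0,1)$ solves $1-x+x\log x=1/\gamma$. If instead $\delta k/\log k\to\infty$ and $\delta\le1/2$, then $R(k,\delta)\sim1/k$. The same statements hold when the supremum is restricted to models satisfying $(A_{1/k})$.
\end{cor}

Theorem \ref{T1} concerns the worst model. The next result describes the posterior in each individual model. We write $x_+=\max\{x,0\}$.

\begin{thm}\label{T2}
Assume $(A_\xi)$ with $\xi\le1/2$, and withhold at rate $0<\delta\le1/2$. For every unit $B$ and every $0<\eps\le1$,
\[
E\sum_j\Big(|\pi_B(j)-r_B(z_j)|-\eps\,r_B(z_j)\Big)_+\le\beta,\qquad\text{where }\ \beta=72\exp\Big(-\frac{\eps^2\delta}{1152\,\xi}\Big).
\]
\end{thm}

To interpret this, put $\rho_B^0=E\max_jr_B(z_j)$. Under the assumptions of the theorem, no strategy succeeds with probability above $(1+\eps)\rho_B^0+\beta$. Picking the row with the largest $r_B(z_j)$, which is likelihood-ratio linkage in the manner of Fellegi and Sunter \cite{FS}, succeeds with probability at least $(1-\eps)\rho_B^0-\beta$. So when $\beta$ is small compared with $\rho_B^0$, ordinary record linkage is nearly the best attack on $B$.

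We now turn to \eqref{new}. It says that $\pi_l(j)\le\xi$ for all $l$ and $j$ almost surely, which for discrete records means in every file that can occur. Consider the following procedure, which requires the agency to know the $f_l$.
\begin{enumerate}
\item Withhold at rate $\delta$, obtaining a provisional file $F$.
\item Compute $\pi_l(j)$ from $F$, delete every row $j$ with $\max_l\pi_l(j)>(1+\eps)\xi$, and publish the remaining rows.
\end{enumerate}

\begin{thm}\label{T3}
Let $0<\xi\le1/2$ and $0<\eps\le1$.

(a) Assume $(A_\xi)$, and suppose that $\delta=6000\,\eps^{-2}\xi\log(1/\xi)$ is at most $1/2$. Then the procedure satisfies \eqref{new} with the bound $(1+\eps)\xi$, and each unit is missing from the published file with probability at most $\delta+\xi$.

(b) Conversely, consider any release satisfying \eqref{new}, with dependence between records and deletions allowed. Let $Q_l(D)$ be the probability that unit $l$ is published with a record in $D$. Then $Q_i(D)\le\xi\sum_lQ_l(D)$ for every unit $i$ and every measurable $D$.
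\end{thm}

We have not optimized the constants in Theorems \ref{T2} and \ref{T3}, and they are useful only for very small $\xi$.

Theorem \ref{T3} reduces the design problem to a linear one. Suppose the original data are known to the intruder and the record space is finite. Minimizing an additive expected distortion subject to $(A_\xi)$ is then a linear program in the numbers $f_l(z)$. By (b), no method that publishes all records and satisfies \eqref{new} has smaller distortion, whether it uses recoding, swapping or any other dependent noise. By (a), independent masking with the optimal $f_l$ satisfies \eqref{new} within a factor $1+\eps$, after losing an expected fraction of the records that tends to $0$ with $\xi$.

Finally, other ways of deleting records cannot do much better.

\begin{thm}\label{T4}
(a) For each $n$, let $N$ be any random set of units, independent of the records and chosen without reference to the model, with $E|N|\le\delta n$. Then the supremum of $\rho_B$ over models and targets satisfying $(C_k)$ is at least $(1-\delta)^k$.

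(b) Let $s\ge8$ and $\xi=1/s$. The model $\mathcal E(s,8)$ satisfies $(A_\xi)$. In this model, every deletion rule that achieves \eqref{new} with the bound $2\xi$ deletes an expected fraction at least $\xi/18$ of the records, even if the rule sees all records and their owners.
\end{thm}

By (a), no rule that ignores the records and the model lowers the threshold $\log k/k$ by a constant factor. By (b), the loss in Theorem \ref{T3}(a) is optimal up to the logarithm for fixed $\eps$.

\section{Numerical Results}

Theorem \ref{T1} can be used at moderate $k$. Table \ref{tab} evaluates its formula for $k=101$, where the one-record risk is just under $0.01$. The entry for $\delta=0$ comes from Section \ref{approach}. In each column, the true worst-case risk lies between $W$ and $1.025\,W$.

\begin{table}[h]
\centering
\caption{Worst-case probability of a correct match for a crowd of size $101$}\label{tab}
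\medskip
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$\delta$&0&0.01&0.02&0.05&0.10&0.20\\
\hline
$W(101,\delta)$&1&0.372&0.150&0.042&0.024&0.017\\
\hline
\end{tabular}
\end{table}

For instance, $\mathcal E(100,10^4)$ has about a million units, and its target is identified from the complete file with probability at least $0.99$. After withholding five per cent of the records, no strategy succeeds with probability above $0.043$, in this model or in any other that satisfies $(C_{101})$.

\section{Conclusion}

For independently masked records, a small one-record risk does not by itself protect an individual. It does so once a small random part of the file is withheld, and the required rate is about $\log k/k$. No assumption on the intruder's strategy is then needed.

Assumptions on his knowledge remain. The records must be independent given that knowledge, and $(C_k)$ or $(A_\xi)$ must hold for his densities. These conditions fail if, say, he knows the exact value of an unmasked variable that is unique to the target. We have treated identity disclosure only, and have not studied the cost of computing the posteriors in Theorem \ref{T3}. We do not know whether the logarithm in that theorem can be removed.

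\section*{Appendix}

For a set $U$ of units, let $N_U=N\cap U$, let $F_U$ be the multiset of records of the units in $U\setminus N$, and let $\Lambda_U=\sum_{l\in U}f_l$. We write $t+z$ and $t-z$ for the multiset $t$ with one copy of $z$ added or removed. The following identity is an analogue of the Mecke formula for Poisson processes.

\setcounter{section}{1}\setcounter{thm}{0}
\renewcommand{\thesection}{\Alph{section}}

\begin{lem}\label{L1}
Under withholding at rate $\delta$, for every measurable $h\ge0$,
\[
(1-\delta)\,E\int\Lambda_{N_U}(z)\,h(z,F_U,N_U)\,d\nu(z)
=\delta\,E\sum_{l\in U\setminus N}h\big(Z_l,\,F_U-Z_l,\,N_U\cup\{l\}\big).
\]
\end{lem}

\begin{proof}
Both sides are sums over $l\in U$. Put $V=U\setminus\{l\}$. By independence, the term for $l$ on either side equals $\delta(1-\delta)E\int f_l(z)h(z,F_V,N_V\cup\{l\})\,d\nu(z)$.
\end{proof}

\subsection*{\underline{Proof to Theorem \ref{T1}}}

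Put $d=k-1$, and let $U$ consist of all units other than $B$.

\medskip\noindent\textbf{Step 1: attaching a crowd to each record.}
By $(C_k)$, for almost every $z$ with $f_B(z)>0$ we can scale down the numbers $\min\{1,f_l(z)/f_B(z)\}$, $l\in U$, to numbers $a_l(z)$ with sum $d$. There is a law $\sigma(\cdot\mid z)$ on the $d$-element subsets $C$ of $U$, measurable in $z$, under which $l\in C$ has probability $a_l(z)$. It is given by systematic sampling: lay intervals of lengths $a_l(z)$ end to end on $[0,d)$, and select those containing $\omega,\omega+1,\dots,\omega+d-1$, where $\omega$ is uniform on $[0,1)$.

Let $\Gamma$ be the law of $x=(z,C)$ with density $g(z,C)=f_B(z)\sigma(C\mid z)$. We mark the records independently, as follows. If $Z_B=z$, it receives the mark $C$ with probability $\sigma(C\mid z)$. If $l\in U$ and $Z_l=z$, it receives each mark $C\ni l$ with probability $g(z,C)/f_l(z)$, and otherwise stays unmarked. This is possible because $\sum_{C\ni l}g(z,C)=f_B(z)a_l(z)\le f_l(z)$.

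Call the resulting records $X_l$. Then $X_B$ has law $\Gamma$, and on marked values $X_l$ has density $\one[l\in C]\,g(z,C)$ for $l\in U$. Publishing the marks can only help the intruder, so we bound the risk in the marked model.

\medskip\noindent\textbf{Step 2: the exchange.}
Fix a strategy. Let $\phi(x,t)$ be the probability that it picks the row of the added record $x$ when $t+x$ is presented in random order. For every multiset $t$ we have $\sum_{x\in t}\phi(x,t-x)\le1$, counting multiplicities. The success probability is
\[
(1-\delta)\,E\int\phi(x,F_U)\,d\Gamma(x).
\]
The part with $C\cap N=\emptyset$ contributes at most $(1-\delta)^k$. For the rest, apply Lemma \ref{L1} with $h(x,t,N_U)=\phi(x,t)/|C\cap N_U|$ when $x$ is marked and $C\cap N_U\ne\emptyset$, and $h=0$ otherwise. On marked values, $\Lambda_{N_U}(x)=|C\cap N_U|\,g(x)$. Hence the remaining part equals
\[
\delta\,E\sum_{l}\frac{\phi(X_l,F_U-X_l)}{M_l},\qquad M_l=1+|C_l\cap N|,
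\]
where the sum is over the $l\in U\setminus N$ whose record has a mark $C_l$. Let $M$ be the least of these $M_l$, with $M=\infty$ if there is none. The numerators add up to at most $1$, so
\begin{equation}\label{upper}
\rho_B\le(1-\delta)^k+\delta\,E[1/M]=(1-\delta)^k+\delta\sum_{m\ge1}\frac{P[M\le m]}{m(m+1)}.
\end{equation}

\noindent\textbf{Step 3: the distribution of $M$.}
The upper bound follows from \eqref{upper} once we show that
\begin{equation}\label{poi}
P[M\le m]\le\Big(1+\frac2{(1-\delta)d}\Big)(1-e^{-\lambda_m}).
\end{equation}
Suppose first that $m-1>\delta d$. A binomial median is at most the ceiling of the mean \cite{KB}, so $\lambda_m\ge(1-\delta)d/2$. Since $(1+1/\lambda)(1-e^{-\lambda})\ge1$ for $\lambda>0$, the right side of \eqref{poi} is at least $1$.

Suppose now that $m-1\le\delta d$, and put $b=d-m+1\ge(1-\delta)d$. Given $N$, let
\[
D=\{(z,C):|C\cap N|\le m-1\},\qquad q_l=\Gamma(D\cap\{l\in C\}),\qquad y=\sum_{l\in U\setminus N}q_l .
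\]
Then $y=\int_D(d-|C\cap N|)\,d\Gamma\ge b\,\Gamma(D)$. Thus $q_l\le y/b$ for each $l\in U\setminus N$, and $\sum_{l\in U\setminus N} q_l^2\le y^2/b$. For fixed $C$, the variable $|C\cap N|$ is $\Bin(d,\delta)$, so
\[
Ey=\sum_{i\le m-1}(d-i)P[\Bin(d,\delta)=i]=\lambda_m .
\]
Given $N$, the events $X_l\in D$ are independent, with probabilities $q_l$. Using $1-q\ge e^{-q}(1-q^2)$ on $[0,1]$ and $y^2\le e^y-1$ for $y\ge0$, we get
\[
P[M\le m\mid N]=1-\prod_{l\in U\setminus N}(1-q_l)\le1-e^{-y}\Big(1-\frac{y^2}b\Big)\le\Big(1+\frac1b\Big)(1-e^{-y}).
\]
Jensen's inequality gives $E(1-e^{-y})\le1-e^{-\lambda_m}$, which proves \eqref{poi}.

\medskip\noindent\textbf{Step 4: the lower bound.}
The model $\mathcal E(d,L)$ satisfies $(C_k)$. Define the deficit of a row as $d+1$ minus the number of published rows in its category. The intruder picks a row with $Y=1$ and least deficit, breaking ties at random.

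Condition on $B$ being published, and on its category. Its deficit equals $m$ with probability $b_m=P[\Bin(d,\delta)=m]$. With probability $1-O(1/L)$, no other row in its category has $Y=1$. The other $L-1$ categories are independent of this category and of each other. Each has two or more rows with $Y=1$ with probability $O(L^{-2})$. For $1\le m\le d$, it has exactly one such row, and deficit $m$, with probability $\Delta_m/L+O(L^{-2})$, where
\[
\Delta_m=(1-\delta)d\,P[\Bin(d-1,\delta)=m-1]=\lambda_m-\lambda_{m-1}=\frac{1-\delta}{\delta}\,m\,b_m
\]
and $\lambda_0=0$. As $L\to\infty$, the numbers of competing rows with deficits $1,\dots,d$ therefore converge to independent Poisson variables with means $\Delta_1,\dots,\Delta_d$.

A Poisson variable $K$ with mean $\Delta$ has $E[1/(1+K)]=(1-e^{-\Delta})/\Delta$. So the unconditional success probability tends to
\[
(1-\delta)\Big[b_0+\sum_{m=1}^db_m\,e^{-\lambda_{m-1}}\frac{1-e^{-\Delta_m}}{\Delta_m}\Big]
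=(1-\delta)^k+\delta\sum_{m=1}^d\frac{e^{-\lambda_{m-1}}-e^{-\lambda_m}}{m}.
\]
Since $\lambda_m=\lambda_d$ for $m\ge d$, summation by parts shows that this is $W(k,\delta)$. \qed

\subsection*{\underline{Proof to Corollary \ref{C1}}}

In all cases $R\sim W$ by Theorem \ref{T1}. Write $W=(1-\delta)^k+\delta\Sigma$, where $0\le\Sigma\le1$. We use $\sum_{m\ge m_0}1/(m(m+1))=1/m_0$.

Let $\delta=\gamma\log k/k$. Then $(1-\delta)^k\sim k^{-\gamma}$, which settles $\gamma<1$. If $\gamma=1$, then $\lambda_1=(k-1)(1-\delta)^{k-1}\to1$ and $\lambda_2\to\infty$. Hence $\Sigma\to\frac12(1-e^{-1})+\frac12$, as required.

Let $\gamma>1$, and put $I(x)=1-x+x\log x$, which decreases from $1$ to $0$ on $(0,1)$. For fixed $x\in(0,1)$ and $m=x\delta k+O(1)$ we have $\lambda_m=k^{1-\gamma I(x)+o(1)}$. The upper estimate is the Chernoff bound, and the lower one is Stirling's formula applied to the last term of the binomial sum. Fix $0<x<x_\gamma<x'<1$. Since $\lambda_m$ is nondecreasing, there is $\alpha>0$ such that, for large $k$,
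\[
\frac{1-o(1)}{x'\delta k}\le\Sigma\le k^{-\alpha}+\frac1{x\delta k}.
\]
Letting $x,x'\to x_\gamma$ gives $kW\to1/x_\gamma$.

Now let $\delta k/\log k\to\infty$ and $\delta\le1/2$, so that $(1-\delta)^k=o(1/k)$. For fixed $x<1$ and large $k$, the Chernoff bound gives $\lambda_m\le k^{-2}$ for $m\le x\delta k$. For $m>\delta k+1$, Step 3 above gives $\lambda_m\ge(k-1)/4$. Hence $\delta k\Sigma\to1$.

Finally, $(A_{1/k})$ implies $(C_k)$, and $\mathcal E(k,L)$ satisfies $(A_{1/k})$. The restricted supremum thus lies between $W(k+1,\delta)$ and $R(k,\delta)$. The estimates above hold unchanged for $W(k+1,\delta)$. \qed

\subsection*{\underline{Proof to Theorem \ref{T2}}}

Put $w_i(F)=P[i\in N\mid F]/\delta$. Then $0\le w_i\le1/\delta$. If $U$ consists of all units other than $i$, then for every measurable $\psi\ge0$,
\begin{equation}\label{w}
E\psi(F_U)=E[w_i(F)\psi(F)].
\end{equation}
We first show that the file says little about whether a given unit is missing.

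\begin{lem}\label{L2}
Assume $(A_\xi)$ with $\xi\le1/2$, and let $0<\delta\le1/2$. For every unit $i$ and every $0<v\le1$,
\[
E\big(|w_i(F)-1|-v\big)_+\le24\exp\Big(-\frac{v^2\delta}{72\,\xi}\Big).
\]
\end{lem}

\begin{proof}
Let $X$ be a sum of independent variables with values in $[0,1/\kappa]$, with $EX=1$. We claim that, for $0<u\le1$,
\begin{equation}\label{conc}
E(|X-1|-u)_+\le4e^{-\kappa u^2/4}.
\end{equation}
If $\kappa u<2$, the right side exceeds $2\ge E|X-1|$. Otherwise take $\theta=\kappa u/2$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get $Ee^{\pm\theta(X-1)}\le e^{\theta^2/\kappa}$. Since $x_+\le e^{\theta x}/\theta$ and $\theta\ge1$, each of the two tails contributes at most $e^{\theta^2/\kappa-\theta u}=e^{-\kappa u^2/4}$. This proves \eqref{conc}.

Let $U$ consist of all units other than $i$, so that $\Lambda_U\ge\Lambda/2$. Define
\[
H=\sum_{l\in U}\frac{\one[l\in N]\,f_l(Z_i)}{\delta\,\Lambda_U(Z_i)},\qquad
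H'=\sum_{l\in U}\frac{\one[l\notin N]\,f_i(Z_l)}{(1-\delta)\,\Lambda_U(Z_l)} .
\]
Both $H'$ and, conditionally on $Z_i$, $H$ are sums of independent variables in $[0,2\xi/\delta]$ with total mean $1$. Take $u=v/3$ and $\kappa=\delta/(2\xi)$, and let $\tau$ be the right side of \eqref{conc}.

For a measurable set $\mathcal D$ of files, Lemma \ref{L1} with $h=\one[t+z\in\mathcal D]f_i(z)/\Lambda_U(z)$ gives
\[
E\big[H\,\one[F_U+Z_i\in\mathcal D]\big]=E\big[H'\,\one[F_U\in\mathcal D]\big].
\]
Put $x=P[F_U\in\mathcal D]$, $y=P[F_U+Z_i\in\mathcal D]$ and $q=P[F\in\mathcal D]=\delta x+(1-\delta)y$. By \eqref{conc}, the left side is within $uy+\tau$ of $y$, and the right side is within $ux+\tau$ of $x$. So
\[
|x-y|\le u(x+y)+2\tau\le u(2q+|x-y|)+2\tau .
\]
As $u\le1/3$, it follows that $|x-q|\le|x-y|\le vq+3\tau$. By \eqref{w}, $x-q=E[(w_i(F)-1)\one[F\in\mathcal D]]$. Taking $\mathcal D=\{w_i>1+v\}$ and $\mathcal D=\{w_i<1-v\}$ and adding, we obtain the bound $6\tau$, which is the assertion.
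\end{proof}

We next express the posterior through the $w_i$. By \eqref{w}, for every measurable $\psi\ge0$,
\begin{equation}\label{row}
E\sum_j\one[\text{row }j\text{ belongs to }i]\,\psi(z_j,F-z_j)=(1-\delta)\,E\int f_i(z)\,w_i(F)\,\psi(z,F)\,d\nu(z).
\end{equation}
Put $\bar w(z,t)=\sum_lr_l(z)w_l(t)$. Summing over $i$ gives
\begin{equation}\label{all}
E\sum_j\psi(z_j,F-z_j)=(1-\delta)\,E\int\Lambda(z)\,\bar w(z,F)\,\psi(z,F)\,d\nu(z).
\end{equation}
Since the rows are in random order, $\pi_i(j)$ is a function of $(z_j,F-z_j)$. Comparing \eqref{row} with \eqref{all} therefore shows that, almost surely, $\bar w(z_j,F-z_j)>0$ and
\begin{equation}\label{post}
\pi_i(j)=\frac{r_i(z_j)\,w_i(F-z_j)}{\bar w(z_j,F-z_j)} .
\end{equation}

Take $v=\eps/4$, and put $e_l(t)=(|w_l(t)-1|-v)_+$ and $\bar e(z,t)=\sum_lr_l(z)e_l(t)$. Lemma \ref{L2} gives $Ee_l(F)\le\beta/3$, and hence $E\bar e(z,F)\le\beta/3$ for each $z$. Where $\Lambda(z)>0$ we have $|\bar w-1|\le v+\bar e$, so
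\[
|w_B-\bar w|-\eps\bar w\le2v+e_B+\bar e-\eps(1-v-\bar e)\le e_B+2\bar e .
\]
By \eqref{all} and \eqref{post}, the expectation in the theorem is at most
\[
E\int f_B\,\big(|w_B-\bar w|-\eps\bar w\big)_+\,d\nu\le E\int f_B\,(e_B+2\bar e)\,d\nu\le\beta .\qquad\square
\]

\subsection*{\underline{Proof to Theorem \ref{T3}}}

(a) The published file is a function of the ordered provisional file. So the row chosen by any strategy is a function of the provisional file and of the intruder's own randomness. Given these, it belongs to the target with probability at most $(1+\eps)\xi$, because it was not deleted. Taking the conditional expectation given the published file proves \eqref{new} with this bound.

It remains to bound the probability that a given unit $B$ is deleted in the second step. We may assume $(1+\eps)\xi<1$, since otherwise nothing is deleted. We keep the notation of the previous proof. By \eqref{post}, a row is deleted only if $r_iw_i>(1+\eps)\xi\bar w$ for some $i$, at the point $(z_j,F-z_j)$. Now
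\[
r_iw_i\le\xi(1+v)+\bar e,\qquad(1+\eps)\xi\bar w\ge(1+\eps)\xi(1-v)-\bar e .
\]
Deletion therefore requires $2\bar e>\xi(\eps-2v-\eps v)\ge\eps\xi/4$. By \eqref{row}, the bound $w_B\le1/\delta$ and Markov's inequality, the probability that the row of $B$ is present and then deleted is at most
\[
\frac1\delta\int f_B(z)\,P\Big[\bar e(z,F)>\frac{\eps\xi}8\Big]\,d\nu(z)\le\frac{8\beta}{3\delta\eps\xi}\le\frac{192\,\xi^5}{\delta\eps\xi}.
\]
The last inequality uses $6000/1152>5$. The definition of $\delta$, together with $\delta\le1/2$ and $\xi\le1/2$, gives $\delta\ge\xi$, $\eps\ge\xi$ and $\xi\le1/192$. So this probability is at most $192\,\xi^2\le\xi$.

(b) We have
\[
Q_i(D)=E\sum_j\one[z_j\in D]\,\pi_i(j)\le\xi\,E\sum_j\one[z_j\in D]=\xi\sum_lQ_l(D).\qquad\square
\]

\subsection*{\underline{Proof to Theorem \ref{T4}}}

(a) Assign the $n=(k-1)L+1$ roles of $\mathcal E(k-1,L)$ to the units uniformly at random. The target and the $k-1$ units of the category it receives form a uniform $k$-element set, independent of $N$. By Jensen's inequality, this set avoids $N$ with probability at least
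\[
E\Big(1-\frac{|N|}{n-k}\Big)_+^k\ge\Big(1-\frac{\delta n}{n-k}\Big)_+^k .
\]
On that event, the category of $B$ is the only one with $k$ rows, and the attack of Section \ref{approach} succeeds with conditional probability at least $(1-1/L)^{k-1}$. Some fixed assignment of roles does at least as well as the average. Now let $L\to\infty$.

(b) Every value of a record has at least $s$ equally likely owners, so $(A_\xi)$ holds. If all $n=8s+1$ rows are published, flag the rows with $Y=1$ in the category with $s+1$ rows. Otherwise flag nothing. The expected number of flagged rows is at most $1+s/8$, and the row of $B$ is flagged exactly when nothing is deleted. The flags depend only on the published file, so
\[
P[\text{nothing is deleted}]=E\sum_{j\text{ flagged}}\pi_B(j)\le2\xi\Big(1+\frac s8\Big)\le\frac12 .
\]
The expected fraction deleted is therefore at least $1/(2n)\ge\xi/18$. \qed

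\end{document}
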